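# When Do Adversarial Ranking Nets Outrank Their Data?

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative adversarial ranking nets (GARNet) train a generator against a ranker that learns from user preferences. Their stated target is a reweighting of the training distribution, yet they have been reported to generate samples that score above every training sample. We ask whether this can happen at an exact equilibrium, and show that the answer depends on how the ranker is regularized. Under a Sobolev penalty of any order α > 0 on ℝⁿ, the game has a unique equilibrium, and three sharp laws hold. First, the generator can leave the support of the data if and only if α > 1. For a linear property with a top class, it then outranks that class, even with pairwise preferences. Second, for kernel rankers, a convex property and long preference lists, every generated sample beats the best real sample by a fixed margin if and only if α > (n+1)/2. Third, the samples generated outside the data can have a density if and only if sin(πα) < 0. For the Laplace kernel, this last condition says that n ≡ 2 (mod 4).

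**Keywords:** Generative Adversarial Network, User Preferences, Adversarial Ranking, Extrapolation, Obstacle Problem

## 1. Introduction

A generative adversarial network (GAN) is designed to reproduce its training distribution (Goodfellow et al., 2014). In applications such as molecule design or imitation learning, however, users want outputs that improve on the examples. Preferences are natural supervision for this purpose, because a ranked list indicates a direction of improvement. Yao et al. (2024) brought such lists into adversarial training with GARNet. A generated sample is appended to a ranked list of real samples, and a ranker tries to place it last while the generator tries to place it first.

Yao et al. identify the target of this game as a mixture of the real classes. No such mixture contains a sample better than the best real one. Nevertheless, their Section 7.2 reports generated faces whose *smile* scores exceed the maximum over the dataset. This could be an accident of training, or it could be a property of the game. We therefore ask:

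*Can an exact equilibrium of adversarial ranking outrank all of its data, and how diverse can the new samples be?*

The usual analysis of GANs does not answer this question. The optimal ranker has no closed form, since the softmax couples all samples in a list. Moreover, a critic's penalty is usually regarded as a device that stabilizes training and leaves the equilibrium unchanged. We show that in adversarial ranking the penalty determines where the generator goes. At equilibrium the generator is the projection of a *signed* measure onto the probability measures, in a geometry set by the penalty. Our contributions are the following.

- We prove that the game has a unique equilibrium for every Sobolev order α (Proposition 2). For α ≤ 1, and for Lipschitz constraints and one-sided gradient penalties, the generator never leaves the data (Theorem 4).
- We show that this threshold is exact in every dimension. For every α > 1, preferences w.r.t. a discrete linear property push the generator past the top class (Theorem 5). For a continuous property, we find the exact order above which long lists make *all* generated samples outrank the data by a margin (Theorem 7).
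- We prove a parity law. Generated mass outside the data can have a density exactly when α ∈ (1,2) ∪ (3,4) ∪ (5,6) ∪ ⋯. At every other order it lies on a set of volume zero, whatever the preferences (Theorem 10).

## 2. Background and Problem Statement

We review the closest earlier work and then define the regularized game.

### 2.1 Extrapolation from Rankings and Regularized Critics

The analyses of GARNet and of its pairwise predecessor (Yao et al., 2022) concern target distributions carried by the real data. In imitation learning, Brown et al. (2019, Theorem 1) give a sufficient condition for a policy to beat the *average* demonstration. Their condition requires the learned reward to be accurate on the whole state space. Our conditions are necessary and sufficient within the families considered, concern the *best* sample, and assume no accuracy of the ranker.

Lipschitz, kernel and Sobolev critics are standard for GANs (Arjovsky et al., 2017; Dziugaite et al., 2015; Mroueh et al., 2018). In each case the intended equilibrium is the data distribution. Asokan and Seelamantula (2020) use negative examples to steer a GAN away from unwanted data.

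Several of our tools come from potential theory. Projection of a signed measure in an energy norm is known as pseudo-balayage, and classical balayage is known to break down beyond the order of the Laplacian (Zorii, 2023). Theorem 4 adapts the inequality of Lewy and Stampacchia (1970) for obstacle problems. Our reflection arguments are in the spirit of moving planes (Gidas et al., 1979).

The sign alternation behind Theorem 10 was used by Abatangelo et al. (2016) to disprove maximum principles for higher-order fractional Laplacians. Ambrosio et al. (2020) showed that the absolutely continuous part of a measure Δu vanishes on level sets of u, and Raiță (2019) treated elliptic operators of integer order. We need a statement for all real orders, which we prove by local polynomial approximation in the style of Calderón and Zygmund (1961).

### 2.2 Our Problem: Generation Beyond the Data

A preference is a random list $s=(s^1,\dots,s^l)$ of points in $\mathbb R^n$, with the best first. Its joint law is arbitrary unless stated otherwise. Table 1 collects the notation.

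| Notation | Explanation |
|---|---|
| $P_i$ | distribution of $s^i$ |
| $K$ | support of the data, $\bigcup_i\operatorname{supp}P_i$ |
| $U(x)$ | value of the property by which users rank |
| $q_i\propto e^{-di}$ | label of position $i$, with $\sum_i q_i=1$ and $d\in(0,\infty]$ |
| $P_u$ | user-preferred mixture $\sum_i q_iP_i$ |
| $P_g$ | distribution of the generated sample $x_g$, independent of $s$ |
| $\sigma_1,\dots,\sigma_l,\sigma_g$ | softmax of the scores $R(s^1),\dots,R(s^l),R(x_g)$ |

*Table 1: Notation. The case $d=\infty$ means $q=(1,0,\dots,0)$.*

As in Proposition 5 of Yao et al. (2024), the labels come from an arithmetic score vector with common difference $d$, and the ranker's label for $x_g$ is zero. We add a penalty $\Omega$ to the ListNet objective (Cao et al., 2007):

$$\text{ranker:}\quad\max_R\ \mathbb E\sum_{i=1}^l q_i\log\sigma_i-\Omega(R),\tag{1a}$$

$$\text{generator:}\quad\max_{P_g}\ \mathbb E\log\sigma_g.\tag{1b}$$

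Soft labels for the generator are discussed in Remark 3.

**Definition 1 (Equilibrium, novelty, outranking)** *An equilibrium is a pair $(R,P_g)$ of mutual best responses in Eq. (1). The novel part of $P_g$ is its restriction to $\mathbb R^n\setminus K$. A sample $x$ outranks the data if $U(x)>\sup_KU$.*

#### 2.2.1 Sobolev Rankers

Fix $\alpha,\lambda>0$ and let $L=(1-\Delta)^\alpha$. A *ranker of order α* ranges over $H^\alpha(\mathbb R^n)$, with

$$\Omega(R)=\tfrac\lambda2\|R\|^2,\qquad \|R\|=\|(1-\Delta)^{\alpha/2}R\|_{L^2}.$$

Let $p_v(x)=(4\pi v)^{-n/2}e^{-|x|^2/4v}$ be the heat kernel. For real $a$ and $x\ne0$, set

$$k_a(x)=\frac1{\Gamma(a)}\int_0^\infty e^{-v}v^{a-1}p_v(x)\,dv,\qquad k=k_\alpha.\tag{2}$$

The kernel $k$ is a radial probability density with strictly negative radial derivative and Fourier transform $(1+|\xi|^2)^{-\alpha}$. It is bounded and uniformly continuous if $\alpha>n/2$, and it is $C^1$ if $\alpha>(n+1)/2$. For $\alpha>n/2$ the ranker is thus a kernel machine with the Matérn kernel $k$. Other bandwidths correspond to rescaling the data.

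Integration by parts in $v$ gives $(1-\Delta)k_a=k_{a-1}$ away from the origin. Writing $L\varphi=(1-\Delta)^m(k_{m-\alpha}*\varphi)$ with an integer $m>\alpha$, we obtain for $\varphi\in C_c^\infty$

$$L\varphi=k_{-\alpha}*\varphi\ \text{ outside }\operatorname{supp}\varphi,\qquad \operatorname{sign}k_{-\alpha}=-\operatorname{sign}\sin(\pi\alpha).\tag{3}$$

The sign follows from $1/\Gamma(-\alpha)=-\Gamma(1+\alpha)\sin(\pi\alpha)/\pi$.

The dual inner product on measures is $\langle\mu,\mu'\rangle_*=\iint k(x-y)\,d\mu(x)\,d\mu'(y)$. We call a finite positive measure *admissible* if $\|\mu\|_*<\infty$, and we require the $P_i$ and the generator's strategies to be admissible. This is no restriction when $\alpha>n/2$, and distributions with bounded densities are always admissible.

If $\mu$ is admissible, then $\mu$-almost every point is a Lebesgue point of $R\in H^\alpha$, and $\int|R|\,d\mu\le\|R\|\|\mu\|_*$ (Adams and Hedberg, 1996, Chapter 6). We evaluate rankers at their Lebesgue points. Inequalities and pointwise minima that hold Lebesgue-a.e. then also hold $\mu$-a.e.

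## 3. GARNet with a Regularized Ranker

### 3.1 The Equilibrium

Define

$$\tau=\mathbb E\,\sigma_g,\qquad W=\mathbb E\sum_{i=1}^l\sigma_i\,\delta_{s^i},\qquad \nu=\frac{P_u-W}{\tau}.\tag{4}$$

The measure $\nu$ is carried by $K$ and has total mass one. It is negative wherever the ranker gives real samples more probability than their labels do.

The generator's objective is $\int\phi(R)\,dP_g$, where $\phi(z)=z-\mathbb E\log(e^z+\sum_ie^{R(s^i)})$ is strictly increasing. The uniform distribution on any set of finite positive volume is admissible. Hence $P_g$ is a best response if and only if

$$R=t:=\operatorname{ess\,sup}R\qquad P_g\text{-almost surely}.\tag{5}$$

In that case $\sigma_g$ depends only on $s$ and is the largest softmax probability, so $\tau\ge1/(l+1)$.

**Proposition 2** *For every $\alpha,\lambda>0$ the game has exactly one equilibrium. It is characterized by Eq. (5) together with*

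$$\lambda LR=\tau(\nu-P_g),\quad\text{that is,}\quad\lambda R=\tau\,k*(\nu-P_g).\tag{6}$$

*Moreover, $\|\nu-P_g\|_*\le\|\nu-Q\|_*$ for every admissible distribution $Q$.*

**Proof** Given Eq. (5), Eq. (6) is the first-order condition of the concave problem (1a). This proves the characterization.

*#1 Existence.* On the closed convex cone $\mathcal C=\{(h,a)\in H^\alpha\times\mathbb R:h\le a\text{ a.e.}\}$, consider

$$\Phi(h,a)=\int h\,dP_u-\mathbb E\log\Big(e^a+\sum_ie^{h(s^i)}\Big)-\frac\lambda2\|h\|^2.\tag{7}$$

This function is continuous and concave. Since $h\in L^2$, we have $a\ge0$ on $\mathcal C$. Also $\Phi(h,a)\le\|h\|\|P_u\|_*-a-\frac\lambda2\|h\|^2$. Therefore $\Phi$ has a maximizer $(R,t)$. It is unique, because $\Phi$ is strongly concave in $h$ and strictly decreasing in $a$. In particular $t=\operatorname{ess\,sup}R$.

Define $\tau,W,\nu$ with $t$ in place of $R(x_g)$, and let $\Lambda(h)=\tau\int h\,d\nu-\lambda\langle R,h\rangle$. Optimality on a cone gives

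$$\Lambda(h)\le\tau a\ \text{ for all }(h,a)\in\mathcal C,\qquad\Lambda(R)=\tau t.\tag{8}$$

Taking $a=0$ shows that $\Lambda$ is a positive functional. So $\Lambda=\tau Q$ for a positive measure $Q$, and taking $a=1$ gives $Q(\mathbb R^n)\le1$. The measure $Q$ is admissible because $\Lambda$ is continuous on $H^\alpha$.

If $t>0$, then $t=\int R\,dQ\le tQ(\mathbb R^n)$, so $Q$ has mass one and $R=t$ holds $Q$-a.s. If $t=0$, then $\lambda R=\tau k*(\nu-Q)$ is nonpositive and has integral $\tau(1-Q(\mathbb R^n))\ge0$. Hence $R=0$, and again $Q$ has mass one. In both cases $(R,Q)$ satisfies Eqs. (5) and (6).

*#2 Uniqueness.* Eqs. (5) and (6) imply Eq. (8). By concavity, every equilibrium therefore yields the maximizer of $\Phi$. This determines $R$, $\tau$ and $\nu$, and Eq. (6) then determines $P_g$.

*#3 Projection.* For an admissible distribution $Q$, we have $\tau\langle\nu-P_g,Q-P_g\rangle_*=\lambda(\int R\,dQ-t)\le0$. Expanding $\|\nu-Q\|_*^2$ gives the claim. ■

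When $l=1$, the game is a relativistic GAN (Jolicoeur-Martineau, 2019). The pair $R=0$, $P_g=P_1$ then solves Eqs. (5) and (6) for every $\alpha$. Any novelty found below is therefore caused by ranking real samples against each other.

**Remark 3** *If the generator gives $x_g$ a soft top label $\kappa<1$, then $\phi$ is replaced by a concave function whose slope at $t$ is $\kappa-\tau$. Our equilibrium thus remains an equilibrium whenever $\kappa\ge\tau$. Comparing $R$ with the zero ranker gives $-\log(l+1)\le\mathbb E\log(1-\sigma_g)\le\log(1-\tau)$, so $\tau\le l/(l+1)$. This covers the generator labels of Yao et al. (2024), for which $\kappa>0.99$ and $l\le10$.*

### 3.2 Rankers of Order at Most One

**Theorem 4 (No novelty)** *Suppose that one of the following holds.*

*(a) The ranker has order $\alpha\le1$.*

*(b) The ranker ranges over Lipschitz functions, and all distributions have finite first moments. It is subject either to a constraint $\operatorname{Lip}(R)\le c$ with $c>0$, or to a penalty $\lambda\int(|\nabla R|-c)_+^2\,\omega(x)\,dx$ with $c\ge0$ and $\omega$ a probability density.*

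*Then every equilibrium satisfies $P_g\le(l+1)P_u$. In particular, with a finite training set the generator outputs only training samples.*

**Proof** Eq. (5) holds in both cases. Take $0\le\varphi\in C_c^\infty$ and set $R_\varepsilon=\min(R,t-\varepsilon\varphi)$. Then

$$|R_\varepsilon(x)-R_\varepsilon(y)|\le\max\{|R(x)-R(y)|,\ \varepsilon|\varphi(x)-\varphi(y)|\}.\tag{9}$$

When $R$ has a weak gradient, we also have $\nabla R_\varepsilon\in\{\nabla R,-\varepsilon\nabla\varphi\}$ a.e. In case (b), it follows that $R_\varepsilon$ is feasible for small $\varepsilon$ and that $\Omega(R_\varepsilon)\le\Omega(R)+O(\varepsilon^2)$.

In case (a) we have $t\ge0$, so $R_\varepsilon^2\le R^2+\varepsilon^2\varphi^2$. For $\alpha=1$, the squared norm is $\int(R^2+|\nabla R|^2)$. For $\alpha<1$, the identity $z^\alpha=|\Gamma(-\alpha)|^{-1}\int_0^\infty(1-e^{-vz})v^{-\alpha-1}dv$ and Plancherel's theorem give

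$$\|R\|^2=\int R^2+\frac12\iint(R(x)-R(y))^2\,|k_{-\alpha}(x-y)|\,dx\,dy.$$

Using the gradient property or Eq. (9), respectively, we get $\|R_\varepsilon\|^2\le\|R\|^2+\varepsilon^2\|\varphi\|^2$.

Let $Z=\{R=t\}$. The quotient $(R-R_\varepsilon)/\varepsilon$ lies between $0$ and $\varphi$ and tends to $\varphi1_Z$. Since $R_\varepsilon$ cannot improve on $R$ in Eq. (1a), dominated convergence gives

$$0\ \ge\ -\int_Z\varphi\,dP_u+\int_Z\varphi\,dW+\tau\int\varphi\,dP_g.$$

Hence $\tau P_g\le P_u$, and the claim follows from $\tau\ge1/(l+1)$. ■

## 4. Extrapolation for Preferences w.r.t. a Discrete Property

Consider full preferences over $l\ge2$ ordered classes, with a linear property that is constant on the top class. Choose coordinates so that $U(x)=x_n$ and the top class lies on the hyperplane $H=\{x_n=0\}$. For large $d$, the target stated by Yao et al. (2024, Corollary 7) is $P_1$.

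**Theorem 5 (Outranking the top class)** *Let $\alpha>1/2$ and $\lambda>0$. Suppose that $P_1$ has a bounded density on $H$ (for $n=1$, $P_1=\delta_0$), and that $P_2,\dots,P_l$ are carried by $\{x_n<0\}$.*

*(a) If $\alpha\le1$, then $P_g(U>0)=0$ for every $d$.*

*(b) If $\alpha>1$, then $P_g(U>0)>0$ for all sufficiently large $d$, including $d=\infty$.*

The condition $\alpha>1/2$ serves only to make $P_1$ admissible.

**Proof** Part (a) follows from Theorem 4. For (b), first let $d=\infty$. Then $\nu=\nu_+-\nu_-$, where

$$\tau\nu_+=\mathbb E[(1-\sigma_1)\delta_{s^1}],\qquad\tau\nu_-=\mathbb E\sum_{i\ge2}\sigma_i\delta_{s^i}.$$

So $\nu_+$ has a bounded density on $H$, while $\nu_-\ne0$ is carried by $\{x_n<0\}$. A rigid motion preserves $\|\cdot\|_*$. Proposition 2 therefore gives

$$\langle\nu,Q\rangle_*\le\langle\nu,P_g\rangle_*\quad\text{for every reflection or translate }Q\text{ of }P_g.\tag{10}$$

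Suppose, for a contradiction, that $P_g(x_n>0)=0$.

*#1 $P_g$ is carried by $H$.* Let $Q$ be its reflection in $H$. Reflection preserves distances to points of $H$, so $\langle\nu_+,Q\rangle_*=\langle\nu_+,P_g\rangle_*$. It moves each point below $H$ strictly farther from every point below $H$. If $P_g(H)<1$, this gives $\langle\nu_-,Q\rangle_*<\langle\nu_-,P_g\rangle_*$, contrary to Eq. (10).

*#2 $P_g$ cannot be carried by $H$.* Let $Q_\varepsilon$ be its translate by $\varepsilon e_n$, with $\varepsilon>0$. For $x\in H$ and $y_n<0$, the quotient $[k(x-y)-k(x+\varepsilon e_n-y)]/\varepsilon$ is positive and has a positive limit. By Fatou's lemma,

$$\liminf_{\varepsilon\downarrow0}\ \varepsilon^{-1}\langle\nu_-,P_g-Q_\varepsilon\rangle_*>0.$$

On the other hand,

$$\langle\nu_+,P_g-Q_\varepsilon\rangle_*\overset{①}{\le}C\int_H[k(z)-k(z+\varepsilon e_n)]\,dz\overset{②}{=}\frac C{2\pi}\int_{\mathbb R}\frac{1-\cos\varepsilon\xi}{(1+\xi^2)^\alpha}\,d\xi\overset{③}{=}o(\varepsilon).\tag{11}$$

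Here ① uses the density bound and the nonnegativity of the integrand, and ② is Fourier inversion for the last marginal of $k$. Step ③ is dominated convergence, since $(1-\cos\varepsilon\xi)/\varepsilon\le|\xi|$ and $\alpha>1$. Thus $Q_\varepsilon$ violates Eq. (10) for small $\varepsilon$. This proves (b) for $d=\infty$.

*#3 Finite $d$.* Add a subscript $d$ to all objects, and keep the plain symbols for $d=\infty$. Adding the strong concavity inequalities at the maximizers of $\Phi_d$ and $\Phi$ gives

$$\lambda\|R_d-R\|\le\|P_{u,d}-P_1\|_*\to0.$$

The levels $t_d$ are bounded, by the estimate following Eq. (7). For any limit point $t'$, the pair $(R,t')$ lies in $\mathcal C$ and maximizes $\Phi$. So $t_d\to t$. Since the softmax is Lipschitz, $\tau_d\to\tau$ and $W_d\to W$ in total variation. Eq. (6) now gives $\int\varphi\,dP_{g,d}\to\int\varphi\,dP_g$ for all $\varphi\in C_c^\infty$. Choose $\varphi\ge0$ supported in $\{x_n>0\}$ with $\int\varphi\,dP_g>0$. ■

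**Remark 6** *If $\alpha>(n+1)/2$, part (b) holds for every $P_1$ on $H$, including a finite training set. Indeed, $\nabla k$ is then uniformly continuous and $\partial_nk=0$ on $H$. So $k(z)-k(z+\varepsilon e_n)=o(\varepsilon)$ uniformly on $H$, which replaces Eq. (11).*

## 5. Extrapolation for Preferences w.r.t. a Continuous Property

### 5.1 Given Long Preferences

Theorem 5 moves part of the generator past the data. We now determine when all of it moves.

**Theorem 7 (Outranking by a margin)** *Let $P$ have compact support $K$ with more than one point. Let $U$ be convex on $\mathbb R^n$, with a unique maximizer $x^*$ on $K$. Form each preference by sorting $l$ independent draws from $P$ according to $U$. Fix $\alpha>n/2$, $\lambda>0$ and $d\in(0,\infty]$.*

*(a) If $\alpha>(n+1)/2$, there is $\varepsilon>0$ such that $U\ge U(x^*)+\varepsilon$ on $\operatorname{supp}P_g$ for all large $l$.*

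*(b) If $\alpha\le(n+1)/2$, then $\sup\{|x-x^*|:x\in\operatorname{supp}P_g\}\to0$ as $l\to\infty$.*

**Proof** Take $x^*=0$. Consider any sequence $l\to\infty$ and any points $x_l\in\operatorname{supp}P_g$. It suffices to find a subsequence converging to a point $z$, with $U(z)>U(0)$ in case (a) and $z=0$ in case (b).

*#1 The limiting ranker.* By Eq. (6), $\lambda R=k*P_u-k*(W+\tau P_g)$, and both measures are probabilities. Hence $|R|\le M:=k(0)/\lambda$. Since $\sum_iP_i=lP$, we obtain

$$\tau\le\frac{e^{2M}}l,\qquad W\ge\frac{l\,e^{-2M}}{l+1}P.$$

For each fixed $i$, $s^i\to0$ in probability. Also $\sum_{i>j}q_i\le e^{-dj}$ for every $j\ge1$. So $P_u\to\delta_0$ weakly. Along a subsequence, $W$ converges weakly to a probability measure $W_\infty\ge e^{-2M}P$ on $K$. In particular, $W_\infty(K\setminus\{0\})>0$.

The translates of $k$ are bounded and equicontinuous. Therefore $\lambda R$ converges uniformly on $\mathbb R^n$ to

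$$V(x)=k(x)-\int k(x-y)\,dW_\infty(y).$$

The function $V$ vanishes at infinity, and $V(0)>0$. Each $x_l$ maximizes $R$, so a further subsequence converges to a maximizer $z$ of $V$.

*#2 Case (a).* Let $\theta$ be a subgradient of $U$ at $0$. For $y\in K\setminus\{0\}$ we have $\theta\cdot y\le U(y)-U(0)<0$.

Suppose $\theta\cdot z<0$, and let $\bar z$ be the reflection of $z$ in $\theta^\perp$. Then $k(\bar z)=k(z)$, while $k(\bar z-y)<k(z-y)$ for $y\in K\setminus\{0\}$. So $V(\bar z)>V(z)$, which is impossible.

Suppose $\theta\cdot z=0$. Since $k$ is $C^1$ and radial, $\theta\cdot\nabla k(z)=0$. Also $\theta\cdot\nabla k(z-y)<0$ for $y\in K\setminus\{0\}$. So $\theta\cdot\nabla V(z)>0$, which is again impossible. Hence $U(z)\ge U(0)+\theta\cdot z>U(0)$.

*#3 Case (b).* Write $k(x)=k(0)-D(|x|)$. For $\alpha=(n+1)/2$, the kernel is a multiple of $e^{-|x|}$. For $n/2<\alpha<(n+1)/2$, it is a positive multiple of

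$$\int_1^\infty e^{-v|x|}(v^2-1)^{(n-1)/2-\alpha}\,dv,$$

by the integral formula for the modified Bessel function (Olver et al., 2010, Eq. 10.32.8). In both cases $D$ is increasing and strictly concave, with $D(0)=0$. Thus $D(|x-y|)<D(|x|)+D(|y|)$ whenever $x,y\ne0$. For $x\ne0$, it follows that

$$V(0)-V(x)=\int\big[D(|x|)+D(|y|)-D(|x-y|)\big]\,dW_\infty(y)>0.$$

Hence $z=0$. ■

### 5.2 Given Short Preferences

The *smile* experiment of Yao et al. (2024) uses pairs. For lists of fixed length and a wide kernel, the following sufficient condition involves only first moments.

**Proposition 8** *Let $\alpha>n/2+1$, let $K$ be compact and let $U$ be linear. Put*

$$m=\sum_{i=1}^l\big((l+1)q_i-1\big)\,\mathbb E s^i.$$

*If $U(m)>\max_KU$, then for every sufficiently large bandwidth the generator outranks the data with positive probability.*

**Proof** The coefficients defining $m$ sum to one, so we may translate to arrange $\max_KU=0$. A large bandwidth amounts to scaling the data by a small factor $r$.

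The measure $\nu$ has mass one and total variation at most $2(l+1)$. So its mean $m_r$ is $O(r)$. The unit ball of $H^\alpha$ is bounded in $C^{1,\gamma}$ for some $\gamma>0$. Taylor expansion at $m_r$ therefore gives $\|\nu-\delta_{m_r}\|_*=o(r)$. By Proposition 2, $\|\nu-P_g\|_*=o(r)$.

Eq. (6) now shows that $R\to0$ uniformly. All softmax probabilities tend uniformly to $1/(l+1)$, and Eq. (4) gives $m_r/r\to m$. Take $0\le\chi\in C_c^\infty$ equal to one near the origin. Then

$$\int\chi U\,dP_g=\int\chi U\,d\nu+o(r)=rU(m)+o(r)>0$$

for small $r$. Hence $P_g(U>0)>0$. ■

**Example.** For sorted pairs of independent draws $X,X'$,

$$U(m)=\mathbb EU(X)+\tfrac32\tanh(d/2)\,\mathbb E|U(X)-U(X')|.$$

Suppose that the attribute is either weak or strong, with $U(X)$ uniform on $[0,\frac14]\cup[\frac34,1]$. Then $U(m)=\frac12+\frac58\tanh(d/2)$, which exceeds $1$ whenever $d>\log9$. This includes the value $d=5$ used by Yao et al.

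## 6. Diversity of the Novel Samples

We now ask whether novel samples can fill a region or must concentrate on a set of volume zero. We need the following fact about level sets, whose proof is given in Appendix A.

**Lemma 9** *Let $\alpha>0$, let $\mu$ be a finite signed measure, and let $u=t-k*\mu$ for some $t\in\mathbb R$. For Lebesgue-almost every $x_0\in\{u=0\}$,*

$$\int_{B_r(x_0)}|u|=o(r^{n+2\alpha})\qquad\text{as }r\to0.$$

**Theorem 10 (Parity law)** *Let $n\ge1$ and $\alpha>0$.*

*(a) Suppose $\sin(\pi\alpha)\ge0$. For every preference distribution and all $d$ and $\lambda$, the novel part of $P_g$ is carried by a set of Lebesgue measure zero.*

*(b) Suppose $\sin(\pi\alpha)<0$ and $d>\log2$, and let $U(x)=-|x|$. There are $\lambda>0$ and a distribution of pairs, strictly ordered by $U$ and with $K\subset\{|x|\ge1\}$, such that $P_g$ has a smooth positive density on the open unit ball. Every point of this ball outranks the data.*

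**Proof of (a)** If $t=0$, the proof of Proposition 2 gives $R=0$. Then $P_g=\nu$ has no novel part.

Let $t>0$ and put $u=t-R\ge0$. By Eq. (5), it suffices to show that $\{u=0\}\setminus K$ has measure zero. If it does not, it contains a point $x_0$ at which the conclusion of Lemma 9 holds.

Take a probability density $\varphi\in C_c^\infty(B_1)$, and set $\varphi_r(x)=r^{-n}\varphi((x-x_0)/r)$. Then $L\varphi_r$ is a Schwartz function with integral one. For $r\le1$, Fourier inversion gives $\|L\varphi_r\|_\infty\le Cr^{-n-2\alpha}$. When $r$ is so small that $B_r(x_0)$ misses $K$,

$$t\le t+\frac\tau\lambda\int\varphi_r\,dP_g\overset{①}{=}\int u\,L\varphi_r\overset{②}{\le}Cr^{-n-2\alpha}\int_{B_r(x_0)}u.$$

Here ① is Eq. (6). Step ② holds because $u\ge0$ and, by Eq. (3), $L\varphi_r\le0$ outside $B_r(x_0)$. The right side tends to zero, which contradicts $t>0$. ■

**Proof of (b)** We choose the ranker and generator first, and then construct preferences for which they form the equilibrium.

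*#1 A ranker with a plateau.* Take functions $\chi_0,\chi_1\in C_c^\infty$ with values in $[0,1]$ and disjoint supports, such that $\chi_0=1$ on $B_3$ and $\chi_1\ne0$. By Eq. (3), $k_{-\alpha}>0$. So we may choose $M$ with $Mk_{-\alpha}*\chi_1>1$ on $\overline B_2$ and $\int(\chi_0-M\chi_1)<0$.

Add a third function $\chi_2\in C_c^\infty$ with values in $[0,1]$, supported away from the other two, so that $F=\chi_0-M\chi_1+\chi_2$ has integral zero. Then $1-F$ vanishes on $B_3$ and is at least $M\chi_1$ everywhere. The Schwartz function $f=LF$ has integral zero, and Eq. (3) gives

$$f=1-k_{-\alpha}*(1-F)<0\quad\text{on }\overline B_2.$$

Set $R=\eta F$ and $w=e^{R-\eta}$. Since $d>\log2$, we have $q_2<1/3$. For small $\eta>0$, the function

$$\beta(x,y)=w(y)-q_2\big(1+w(x)+w(y)\big)$$

therefore takes values in $[\beta_0,1]$ for some $\beta_0>0$.

*#2 The generator.* Let $A$ be the uniform distribution on $\{1<|x|<2\}$. For small $c>0$, put $a=1+c\int_{B_2}f>0$ and

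$$P_g=aA-cf1_{B_2},\qquad\tilde\nu=P_g+cf=aA+cf_+-cf_-.$$

Here $f_\pm$ are the positive and negative parts of $f1_{\{|x|\ge2\}}$, and functions are identified with the measures they define. Then $P_g$ is an admissible distribution that satisfies Eq. (5). Its density on $B_1$ is $-cf>0$.

*#3 A decomposition into ordered pairs.* We construct a positive measure $\gamma$ on $\{(x,y):1\le|x|<|y|\}$ with

$$\int\big[(1+\beta)\delta_x-\beta\delta_y\big]\,d\gamma=\tilde\nu.\tag{12}$$

Start with $\gamma_0(dx,dy)=cf_-(y)\beta(x,y)^{-1}A(dx)\,dy$. Its contribution to the left side is $cb(x)A(dx)-cf_-$, where $b(x)=\int(1+1/\beta(x,y))f_-(y)\,dy$ is bounded. The remainder $\rho_0=(a-cb)A+cf_+$ is a positive measure for small $c$.

Given $\rho_j$, let $\gamma_{j+1}$ be the image of $\rho_j(dx)/(1+\beta(x,2x))$ under $x\mapsto(x,2x)$. Its contribution is $\rho_j-\rho_{j+1}$, where $\rho_{j+1}$ is the image of

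$$\frac{\beta(x,2x)}{1+\beta(x,2x)}\,\rho_j(dx)$$

under $x\mapsto2x$. Both the mass of $\rho_j$ and the supremum of its density are at least halved at each step. So $\gamma=\sum_j\gamma_j$ satisfies Eq. (12) and has bounded marginal densities. Comparing total masses in Eq. (12) shows that $\gamma$ is a probability measure.

*#4 The preferences.* Let $(s^1,s^2)$ have law $\tau_0(1+w(x)+w(y))\,\gamma(dx,dy)$, where $\tau_0$ is the normalizing constant. Its marginals have bounded densities, so they are admissible. Since $\sigma_g=1/(1+w(x)+w(y))$, we get $\tau=\tau_0$. Moreover,

$$q_1-\sigma_1=(1+\beta)\sigma_g,\qquad q_2-\sigma_2=-\beta\sigma_g.$$

Eq. (12) therefore gives $\nu=\tilde\nu$. With $\lambda=\tau c/\eta$, we have $\lambda LR=\tau cf=\tau(\nu-P_g)$. By Proposition 2, $(R,P_g)$ is the equilibrium. ■

**Corollary 11** *For a ranker with the Laplace kernel $e^{-|x-y|}$ on $\mathbb R^n$, the novel part of $P_g$ can have a nonzero absolutely continuous component if and only if $n\equiv2\pmod4$.*

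**Proof** Here $\alpha=(n+1)/2$, so $\sin(\pi\alpha)=\cos(\pi n/2)$. ■

## 7. Discussion on the Choice of Ranker

Table 2 summarizes how the order of the ranker controls the equilibrium.

| Behavior of the generator | Exact condition | Result |
|---|---|---|
| Can leave the support of the data | $\alpha>1$ | Theorems 4 and 5 |
| Outranks the top class of a linear property, for large $d$ | $\alpha>1$ | Theorem 5 |
| Outranks the data by a margin with every sample (convex property, long lists, $\alpha>n/2$) | $\alpha>(n+1)/2$ | Theorem 7 |
| Can have a density outside the data | $\sin(\pi\alpha)<0$ | Theorem 10 |

*Table 2: Equilibrium behavior of GARNet with a ranker of order α on ℝⁿ.*

**Improvement and over-optimization.** The game sees $U$ only through the order that it induces on $K$. Linearity or convexity is what turns movement beyond the data into improvement. If true quality falls sharply outside $K$, the same equilibria describe a generator that exploits its ranker. Theorem 4 then serves as a guarantee: a first-order penalty rules out such exploitation for every preference distribution, including noisy and heterogeneous ones.

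**Scope.** Our results concern exact equilibria with an unrestricted generator, and we report no experiments. They do not cover training dynamics, finite networks, or the two-sided gradient penalty of Gulrajani et al. (2017). They show that the observation of Yao et al. (2024) can occur at equilibrium, but do not establish that this mechanism caused it in their experiment.

## 8. Conclusion

Adversarial ranking can outrank its data at equilibrium, and the order of the ranker's penalty determines when. Orders up to one confine the generator to the data. Every higher order allows it to pass the top class, and orders above $(n+1)/2$ carry all of it past the best sample when the lists are long. Whether the new samples can fill a region alternates with the integer part of the order.

Two questions are left open. One is the Hausdorff dimension of the novel part in the singular case. The other is whether similar thresholds hold for neural rankers with weight decay, whose penalty is not a Hilbert norm.

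## Appendix A. Proof of Lemma 9

**Proof** Let $Z=\{u=0\}$. Almost every $x_0\in Z$ is a density point of $Z$ at which the maximal function of $|\mu|$ is finite. Fix such a point and translate it to the origin. Then $|\mu|(B_\rho)\le C\rho^n$ for all $\rho>0$, and consequently

$$\int e^{-|y|^2/16v}\,d|\mu|(y)\le Cv^{n/2}\quad\text{for all }v>0.\tag{13}$$

For $x\in B_r$ and $v\ge r^2$, the inequality $|y|^2\le2|x-y|^2+2r^2$ gives

$$e^{-|x-y|^2/8v}\le Ce^{-|y|^2/16v}.\tag{14}$$

Choose $p\in(1,\infty)$ with $\frac n2(1-\frac1p)<\alpha$, and an integer $N>2\alpha$. Split the integral in Eq. (2) at $v=r^2$. This writes $k*\mu=G_0+G_1$, where $G_0$ comes from $v\le r^2$.

*#1 Small times.* For $v\le r^2$ we have $p_v(z)\le2^{n/2}p_{2v}(z)e^{-|z|^2/8r^2}$. By Eq. (14), $|p_v*\mu|\le Cp_{2v}*\mu_r$ on $B_r$, where $\mu_r=e^{-|y|^2/16r^2}|\mu|$. By Eq. (13), $\mu_r$ has mass at most $Cr^n$. Since $\|p_{2v}\|_{L^p}=Cv^{-\frac n2(1-1/p)}$,

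$$\|G_0\|_{L^p(B_r)}\le Cr^n\int_0^{r^2}v^{\alpha-1-\frac n2(1-1/p)}\,dv\le Cr^{2\alpha+n/p}.$$

*#2 Large times.* We have $|\nabla^Np_v(z)|\le Cv^{-(n+N)/2}e^{-|z|^2/8v}$. Eqs. (13) and (14) give, on $B_r$,

$$|\nabla^NG_1|\le C\int_{r^2}^\infty v^{\alpha-1-N/2}\,dv\le Cr^{2\alpha-N}.$$

By Taylor's theorem and step #1, there is a polynomial $\Pi_r$ of degree less than $N$ with

$$\|u-\Pi_r\|_{L^p(B_r)}\le Cr^{2\alpha+n/p}.\tag{15}$$

*#3 The polynomial is small.* Equivalence of norms on polynomials of bounded degree gives $\|\Pi_r\|_{L^\infty(B_r)}\le Cr^{-n/p}\|\Pi_r\|_{L^p(B_r)}$. Since $|B_r\setminus Z|=o(r^n)$, for small $r$ we have

$$\|\Pi_r\|_{L^p(B_r\setminus Z)}\le\tfrac12\|\Pi_r\|_{L^p(B_r)}.$$

The function $u$ vanishes on $Z$, so Eq. (15) bounds $\|\Pi_r\|_{L^p(B_r\cap Z)}$ by $Cr^{2\alpha+n/p}$. Hence both $\|\Pi_r\|_{L^p(B_r)}$ and $\|u\|_{L^p(B_r)}$ are $O(r^{2\alpha+n/p})$. Finally, Hölder's inequality gives

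$$\int_{B_r}|u|\le\|u\|_{L^p(B_r)}\,|B_r\setminus Z|^{1-1/p}=o(r^{n+2\alpha}).\qquad■$$
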